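\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{Minimizing the distortion measure tears the Self Organizing Map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule
\begin{abstract}
We describe the maps which minimize the distortion measure of the Self Organizing Map on a grid of $L^d$ units, for observations of dimension $d$ with a smooth positive density $f$. The neighborhood function is a fixed, sufficiently wide Gaussian, and $L$ tends to infinity. In every dimension we obtain the exact asymptotic value of the minimum, and we prove that almost minimal maps are locally cubic lattices, with point density proportional to $f^{d/(d+2)}$. However, if $d\geq2$ and $f$ is not constant, these maps are necessarily torn, and every topology preserving map misses the minimum by a constant factor. The relative price of the tears is $L^{-4/5+o(1)}$, unless a metric attached to $f$ is flat.
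\end{abstract}
\hrule
\paragraph*{keywords} Distortion measure, Self Organizing Map, topology preservation, magnification law, crystallization, relative entropy.

\section{Introduction}

The distortion measure is the usual criterion for comparing Kohonen maps, because it is believed to reward both a good quantization and the preservation of topology. Cottrell et al.\ \cite{CFP} call it ``the true measure of the self-organization''. The SOM algorithm is not its gradient descent (Erwin et al.\ \cite{Erwin}). Rynkiewicz \cite{Ryn} proved that the almost minima of the empirical distortion converge to the minima of the theoretical one, and showed that the equations of these minima differ from those of the equilibria of the algorithm. This leaves two questions. What do the minima look like? Is an organized map, such as the algorithm is meant to produce, at least close to minimal?

Formal computations by Luttrell \cite{Luttrell} and Kohonen \cite{Kohonen} predict that the minima have the point density $f^{d/(d+2)}$ of ordinary vector quantization, whereas Ritter and Schulten \cite{RS} found $f^{2/3}$ for the algorithm in dimension one. To our knowledge, the shape of the global minima has not been determined for $d\geq2$. Without neighbors, the asymptotic distortion is given by Zador's theorem (see Graf and Luschgy \cite{GL}), but its constant is known only for $d\leq 2$; see Aydin and Iacobelli \cite{AI} for local results when $d=3$. In that setting, Gersho \cite{Gersho} and Bucklew \cite{Bucklew} observed that a smooth deformation of an optimal quantizer has to be conformal in order to remain optimal. Their observation is the closest precedent of our obstruction. The difficulty here is that nothing is assumed about the map, which may be folded, have dead units, or have no lattice structure at all.

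Firstly, we will prove that a small distortion forces the map to be locally a cubic lattice, and deduce the predicted point density (theorem \ref{thlocal}). Secondly, we will compute the minimum and the order of its first correction (theorem \ref{thmin}). Finally, we will show that for $d\geq 2$ and any non uniform density, a map whose distortion is within a factor $1+\eta$ of the minimum has neighboring units at least of the order of $1/\eta$ meshes apart (theorem \ref{thtear}). So minimizing the distortion creates the local order and destroys the global one.

\section{Distortion measure}

The observations lie in $[0,1]^d$. Their law $P$ has a density $f$ which is positive and $C^\infty$ on a neighborhood of this cube. We write $|\cdot|$ for the Euclidean norm and $(e_\alpha)$ for the canonical basis.

\begin{definition}
The set of units is $I=\{1,\dots,L\}^d$, with $N=L^d$, and the neighborhood function is $\Lambda(k)=\exp(-|k|^2/2\sigma^2)$. A map is a family $x=(x_i)_{i\in I}$ of centroids in $[0,1]^d$. Its Voronoi cells are $C_i(x)$, with ties broken lexicographically, and $C_x^{-1}(\omega)$ is the index of the cell of $\omega$. Its distortion is
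\[
V(x)=\frac12\sum_{i,j\in I}\Lambda(i-j)\int_{C_i(x)}|x_j-\omega|^2\,dP(\omega).
\]
\end{definition}

\begin{definition}
Let $\rho$ be the probability density proportional to $f^{d/(d+2)}$, and let $g$ be the Riemannian metric $\rho^{2/d}|d\omega|^2$. Put
\[
V_L^*=\frac1{2L^2}\Big(\int f^{\frac d{d+2}}\Big)^{\frac{d+2}d}\sum_{k\in\Z^d}\Lambda(k)\Big(|k|^2+\frac d{12}\Big).
\]
The excess of a map is $\eta=V(x)/V_L^*-1$. We also put $\bar\eta=|\eta|+(\log L)/L$.
\end{definition}

\begin{definition}
A link is a pair of units with $|i-j|=1$, and its length is $|x_i-x_j|$. The two stretches of a map are
\[
S_1(x)=L\max_{|i-j|=1}|x_i-x_j|,\qquad
S_2(x)=\max_{|\omega-\omega'|\leq1/L}|C_x^{-1}(\omega)-C_x^{-1}(\omega')|.
\]
\end{definition}

A bound on $S_1$ says that neighboring units have close centroids. A bound on $S_2$ says that close observations have close winners. These are the two directions of topology preservation distinguished by Villmann et al.\ \cite{Villmann}.

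\emph{In the whole paper, $\sigma\geq\sigma_0$ is fixed, where $\sigma_0$ depends only on $d$, and $L$ is large enough in terms of $d,\sigma,f$.} The positive constants $c,C$ depend only on $d$. The constants $c_0,c_1$ and those hidden in $O(\cdot)$ may depend on $d,\sigma,f$, but never on $L$ or $x$.

It is convenient to dilate the observations by $L$. Let $\Omega=[0,L]^d$, $X_j=Lx_j$, $\lambda(\omega)=\rho(\omega/L)^{1/d}$ and $d\mu=\lambda^dd\omega$. Then $\mu(\Omega)=N$, and the derivatives of $\lambda$ are $O(1/L)$. Let $\kappa(\omega)$ be the winner of $\omega\in\Omega$, and let $\varphi(t)=(2\pi\sigma^2)^{-d/2}e^{-|t|^2/2\sigma^2}$. A change of variables gives
\begin{equation}\label{energy}
\int_\Omega\mathcal E\,d\mu=(1+\eta)E_0N,
\end{equation}
where
\[
\mathcal E(\omega)=\sum_{j\in I}\varphi(\kappa(\omega)-j)\,\lambda(\omega)^2|\omega-X_j|^2,\qquad
E_0=\sum_{k\in\Z^d}\varphi(k)\Big(|k|^2+\frac d{12}\Big).
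\]
Finally, $B(\omega,a)$ is the ball of center $\omega$ and radius $a\sigma/\lambda(\omega)$, $K=[1,L]^d$, $Q=[-\frac12,\frac12]^d$, and $[t]$ is a unit nearest to $t$. A point of $K$ is \emph{deep} if its distance to $\partial K$ is at least $\log L$. Gaussian tails beyond this distance are smaller than any power of $1/L$.

\section{Local organization of the almost minima}

We first allow the winner to be any point of $K$. The distortion then becomes a relative entropy, which is small only near a cubic lattice. We next show that the cost of rounding the winner to a unit cannot pay for a deformation of this lattice. The entropy argument is the one behind the optimality of linear coding on a Gaussian channel (Goblick \cite{Goblick}). The separation into good and defective units is usual in crystallization (see Theil \cite{Theil}).

We choose, in this order and depending only on $d$, a large $R$, a small $\varepsilon$, a small $\theta$ and a large $\sigma_0$. Before lemma \ref{count}, the constants $c,C$ do not depend on the choice of $\varepsilon$ and $\theta$.

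\subsection{A relative entropy}

For $\omega\in\Omega$ and $t\in K$, put
\[
p_j(t)=\varphi(t-j),\qquad q_j(\omega)=\varphi\big(\lambda(\omega)(\omega-X_j)\big),\qquad z_j=\log(p_j/q_j).
\]
With $\Gamma(z)=z-1+e^{-z}$, define
\[
\Phi(\omega,t)=\sum_{j\in I}p_j\Gamma(z_j)=r(\omega)+\frac{F(\omega,t)}{2\sigma^2},
\]
where $r=\sum_{j\in I}q_j$ and
\[
F(\omega,t)=\sum_{j\in I}p_j(t)\big(\lambda(\omega)^2|\omega-X_j|^2-|t-j|^2-2\sigma^2\big).
\]
Let $\Psi(\omega)=\min_K\Phi(\omega,\cdot)$, and let $\tau(\omega)$ be a measurable minimizer. We have
\begin{equation}\label{gamma}
\Gamma(z)\geq c\min(z^2,|z|),\qquad p_j\Gamma(z_j)\geq(\sqrt{p_j}-\sqrt{q_j})^2,
\end{equation}
the second inequality because $\Gamma(z)-(1-e^{-z/2})^2=2\Gamma(z/2)$. The expression of $F$ gives
\begin{equation}\label{moment}
r\leq C+\Psi,\qquad \sum_jp_j(t)\lambda(\omega)^2|\omega-X_j|^2\leq C\sigma^2\big(1+\Phi(\omega,t)\big).
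\end{equation}
In particular, $\Phi(\omega,t)=O(1)$ implies $|\omega-X_{[t]}|=O(1)$.

\begin{lemma}\label{basic}
Let $t$ be deep, with $\Phi(\omega,t)\leq\varepsilon^2$, and let $t'\in K$.
\begin{enumerate}
\item[(i)] If $|t'-t|\geq\sigma/4$, then $\Phi(\omega,t')\geq\varepsilon^2+c$.
\item[(ii)] If $\omega'\in B(\omega,R)$ and $\Phi(\omega',t')\leq\varepsilon^2$, then $|t'-t|\leq C\sigma$.
\end{enumerate}
Moreover, $\theta\leq\varepsilon^2$ can be chosen so that:
\begin{enumerate}
\item[(iii)] If $B(\omega_0,2R)\subset\Omega$ and the mean of $\Psi$ on this ball is at most $\theta$, then $\Psi\leq\varepsilon^2$ on $B(\omega_0,R)$.
\end{enumerate}
\end{lemma}

\paragraph{Proof}
(i) We have $\sum_j(\sqrt{p_j(t)}-\sqrt{p_j(t')})^2\geq c$. Apply (\ref{gamma}) and the triangle inequality in $\ell^2$.

(ii) By (\ref{moment}), at least $c\sigma^d$ units satisfy $|j-t|\leq\sigma$ and $X_j\in B(\omega,C)$. For them $q_j(\omega')\geq c\sigma^{-d}$. If $|t'-t|/\sigma$ exceeds a large constant, they also satisfy $p_j(t')\leq q_j(\omega')/4$. Then $\Phi(\omega',t')\geq c>\varepsilon^2$.

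(iii) The gradient of a standard Gaussian at any point is at most $C$ times its mean on the unit ball around that point. Apply this to the $q_j$ with $|\omega-X_j|\leq\log L$, for which freezing $\lambda$ changes $q_j$ by a factor $1+o(1)$. The other $q_j$ are negligible. With (\ref{moment}), we get $|\nabla r|\leq C\lambda/\sigma$ on $B(\omega_0,R+2)$.

Let $\omega\in B(\omega_0,R)$ and $0<a<1$. Some $\omega'\in B(\omega,a)$ has $\Psi(\omega')\leq C\theta a^{-d}$. If this bound is at most $1$, then (\ref{moment}) and the Cauchy--Schwarz inequality give
\[
\Psi(\omega)\leq\Phi(\omega,\tau(\omega'))\leq C\theta a^{-d}+Ca+O(1/L).
\]
Choose $a$, then $\theta$. $\blacksquare$

\subsection{Rigidity}

\begin{definition}
A unit $i$ at distance at least $2\log L$ from $\partial K$ is good if it has an anchor, that is, a point $\omega_i$ with $B(\omega_i,2R)\subset\Omega$, $|\tau(\omega_i)-i|\leq2\sigma$ and
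\[
\beta_i^2:=\frac1L+\big(\mbox{mean of }\Psi\mbox{ on }B(\omega_i,2R)\big)\leq\theta.
\]
We fix one anchor for each good unit, and call $\G$ the set of good units.
\end{definition}

For $u=(u_k)_{k\in\Z^d}$ with values in $\R^d$, put $\|u\|^2=\sigma^{-2}\sum_k\varphi(k)e^{|k|/\sigma}|u_k|^2$.

\begin{lemma}\label{rigid}
For $i\in\G$ there is a similarity $T_i(w)=\omega_i+(\sigma v+A_iw)/\lambda(\omega_i)$, with $A_i$ orthogonal and $|v|\leq3$, having the following properties. The sequence $u^i_k=T_i^{-1}X_{i+k}-k$, extended by $0$ for $i+k\notin I$, satisfies $\|u^i\|\leq C\beta_i$, and
\begin{equation}\label{track}
|T_i^{-1}\omega-(\tau(\omega)-i)|\leq C\varepsilon\sigma\quad\mbox{for all }\omega\in B(\omega_i,R).
\end{equation}
\end{lemma}

\paragraph{Proof}
Write $\beta=\beta_i$ and use the coordinates
\[
a=\frac{\lambda(\omega_i)(\omega-\omega_i)}\sigma,\quad y_j=\frac{\lambda(\omega_i)(X_j-\omega_i)}\sigma,\quad \xi_j=\frac{j-i}\sigma,\quad s(a)=\frac{\tau(\omega)-i}\sigma.
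\]
By lemma \ref{basic}, $\Psi\leq\varepsilon^2$ and $|s(a)|\leq C$ for $|a|\leq R$. Let
\[
\zeta_j(a)=\tfrac12\big(|a-y_j|^2-|s(a)-\xi_j|^2\big).
\]
This is $z_j$ with $\lambda$ frozen, so $|\zeta_j|\leq2|z_j|+O(1/L)(1+|\xi_j|^2)$. By (\ref{gamma}),
\begin{equation}\label{frozen}
\sum_jp_j(\tau(\omega))\min\big(\zeta_j(a)^2,|\zeta_j(a)|\big)\leq C\big(\Psi(\omega)+1/L\big).
\end{equation}
For each $n\in\Z^d$ with $|n|\leq R-1$, Markov's inequality gives a point $a_n$, within $1/(10d)$ of $n$, where $\Psi\leq C\beta^2$. Up to a bounded term independent of $j$,
\begin{equation}\label{diff}
\zeta_j(a_{n+e_\alpha})-\zeta_j(a_n)=-(a_{n+e_\alpha}-a_n)\cdot y_j+\big(s(a_{n+e_\alpha})-s(a_n)\big)\cdot\xi_j.
\end{equation}
Solving these $d$ equations for $n=0$, we find a matrix $M$ and a vector $v$, bounded by $C$, such that $|y_j-M\xi_j-v|\leq C\max_n|\zeta_j(a_n)|$.

By (\ref{frozen}), this maximum is at most $C\beta$ for half of the units with $|\xi_j|\leq1$. At these points the quadratic polynomials
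\[
\xi\longmapsto|a_n-v-M\xi|^2-|s(a_n)-\xi|^2
\]
are bounded by $C\beta$. So are their coefficients. Indeed, by compactness, a quadratic polynomial of norm one exceeds $c$ in modulus at more than half of the points of $\sigma^{-1}\Z^d$ in the unit ball, if $\sigma$ is large. Hence there is an orthogonal $A_i$ with
\begin{equation}\label{sample}
|M-A_i|\leq C\beta,\qquad|a_n-v-A_is(a_n)|\leq C\beta.
\end{equation}
Adding to the sample any point $a$ with $|a|\leq R$, the same argument gives $|a-v-A_is(a)|\leq C\varepsilon$. This is (\ref{track}), and $a=0$ gives $|v|\leq3$.

Now take any $j\in I$. As $R$ is large, (\ref{sample}) allows us to choose $n$ such that $s(a)\cdot\xi_j\geq2|\xi_j|$ at the $d+1$ points $a_n,a_{n+e_\alpha}$. At these points $p_j(\tau)\geq c\varphi(j-i)e^{2|\xi_j|}$. Let $Z_j$ be the maximum of $|\zeta_j|$ over them, and let $\tilde y_j=y_j-v-A_i\xi_j$. By (\ref{sample}), replacing $y_j$ by $v+A_i\xi_j$ in $\zeta_j$ gives values bounded by $C\beta(1+|\xi_j|)$. So (\ref{diff}) yields
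\[
|\tilde y_j|\leq C\big(\beta(1+|\xi_j|)+Z_j\big).
\]
The definition of $\zeta_j$ also gives $|\tilde y_j|^2\leq C(1+|\xi_j|^2+Z_j)$. Using the first bound if $Z_j\leq1$ and the second otherwise,
\[
|\tilde y_j|^2\leq C(1+|\xi_j|^2)\big(\beta^2+\min(Z_j^2,Z_j)\big).
\]
Multiply by $\varphi(j-i)e^{|\xi_j|}$, sum over $j$ and use (\ref{frozen}). We get $\|u^i\|^2\leq C\beta^2$. $\blacksquare$

\subsection{The cost of rounding}

For $\|u\|\leq c$, $|w|\leq\sigma$ and $|t|\leq\sigma/2$, consider the model
\[
F_u(w,t)=\sum_{k\in\Z^d}\varphi(t-k)\big(|w-k-u_k|^2-|t-k|^2-2\sigma^2\big).
\]
With $\Theta(t)=\sum_k\varphi(t-k)$, we have
\begin{align}
F_0(w,t)&=\Theta(t)|w-t|^2-2\sigma^2(w-t)\cdot\nabla\Theta(t)-2\sigma^2\Theta(t),\label{F0}\\
(F_u-F_0)(w,t)&=\sum_k\varphi(t-k)\big(|u_k|^2-2(w-k)\cdot u_k\big).\label{Fu}
\end{align}
By Poisson summation, $\Theta-1$ and its derivatives are exponentially small in $\sigma^2$. By the Cauchy--Schwarz inequality, the three quantities
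\begin{equation}\label{three}
\sigma^{-1}\nabla_tF_u,\qquad\nabla_t^2F_u,\qquad\nabla_w\nabla_tF_u
\end{equation}
are therefore polynomials of degree at most two in $(w/\sigma,u)$, with coefficients of norm at most $C$. They differ from $2(t-w)/\sigma$, $2\Id$ and $-2\Id$ by at most $C(\|u\|+1/\sigma)$.

So $F_u(w,\cdot)$ is strictly convex. For $|t|\leq\sigma/4$, the equation $\nabla_tF_u(w,t)=0$ has a unique solution $w_u(t)$, and $w_0(t)=t$. By the implicit function theorem, $w_u/\sigma$ and $Dw_u=-(\nabla_w\nabla_tF_u)^{-1}\nabla_t^2F_u$ have their first two derivatives in $u$ bounded by $C$. In particular
\begin{equation}\label{wu}
|w_u(t)-t|\leq C\sigma\|u\|,\qquad|Dw_u-\Id|\leq C\|u\|.
\end{equation}
The volume of one cell, and the cost of rounding on it, are
\[
J(u)=\int_Q\det Dw_u\,dt,\qquad H(u)=\int_Q\big[F_u(w_u(t),0)-F_u(w_u(t),t)\big]\det Dw_u\,dt.
\]
From (\ref{F0}) and $\int_Q\Theta=1$, we get
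\begin{equation}\label{H0}
H(0)=\Theta(0)\frac d{12}+2\sigma^2(1-\Theta(0)).
\end{equation}
The next lemma says that the first variation of $H$ is a volume term plus a discrete divergence.

\begin{lemma}\label{null}
There are a number $\gamma$, with $|\gamma|\leq C$, and linear forms $\ell_1,\dots,\ell_d$ vanishing on affine sequences, such that $|\ell_\alpha(u)|+|\ell_\alpha(u_{\cdot+e_\alpha})|\leq C\sigma\|u\|$ and
\[
\Big|H(u)-H(0)-\gamma(J(u)-1)-\sum_\alpha\ell_\alpha(u_{\cdot+e_\alpha}-u)\Big|\leq C\|u\|^2.
\]
The coefficients of these forms have Gaussian tails.
\end{lemma}

\paragraph{Proof}
The bracket in $H$ equals $\int_0^1s\,t^{T}\nabla_t^2F_u(w_u(t),st)\,t\,ds$. So $H$ and $J$ have their first two derivatives bounded by $C$. Their derivatives at $0$ are bounded combinations of the parts of (\ref{three}) which are linear in $u$, taken at points $w,t\in Q$. By (\ref{Fu}), each of them has the form $\sum_ka_k\cdot u_k$, with
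\[
|a_k|\leq\frac C\sigma\prod_\alpha\psi(k_\alpha),\qquad\psi(n)=\frac1\sigma\exp\Big(-\frac{n^2}{2\sigma^2}+\frac{|n|}\sigma\Big).
\]
Both functionals are invariant under the symmetries of the cube. Hence their kernels are odd, and $\sum_ka_k\otimes k$ is a multiple of $\Id$. Call $\gamma$ this multiple for $H$. For $J$ it is $1$: if $u_k=sk$, then $w_u(t)-(1+s)t$ is periodic, so $J(u)=(1+s)^d$.

Let now $a$ be the kernel of $H'(0)-\gamma J'(0)$. It is odd and annihilates affine sequences. Let $P_\alpha a$ be obtained by summing $a$ over its first $\alpha$ variables and multiplying by $\prod_{\alpha'\leq\alpha}(\psi(k_{\alpha'})/\sum\psi)$. Then $P_0a=a$ and $P_da=0$. The kernel $P_{\alpha-1}a-P_\alpha a$ is odd and has zero sum on each line parallel to $e_\alpha$. Put
\[
b^\alpha_k=\sum_{n\geq1}(P_{\alpha-1}a-P_\alpha a)_{k+ne_\alpha},\qquad\ell_\alpha(u)=\sum_kb_k^\alpha\cdot u_k.
\]
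Summing over $n\geq1$ or over $n\leq0$, according to the sign of $k_\alpha$, we get $|b^\alpha_k|\leq C\prod\psi(k_{\alpha'})$. This gives the bounds on $\ell_\alpha$. By construction,
\[
\sum_ka_k\cdot u_k=\sum_\alpha\ell_\alpha(u_{\cdot+e_\alpha}-u).
\]
Taking $u$ linear shows that $\ell_\alpha$ vanishes on constants. Since $b^\alpha_{-k-e_\alpha}=b^\alpha_k$, it then vanishes on affine sequences. Taylor's formula ends the proof. $\blacksquare$

\medskip
We return to the map $x$.

\begin{lemma}\label{chart}
Let $i\in\G$ and $|t|\leq\sigma/4$. There is exactly one point $\omega\in\Omega$ with $\Psi(\omega)\leq\varepsilon^2$ and $\tau(\omega)=i+t$. If we call it $h(i+t)$, then $T_i^{-1}h(i+\cdot)=w_{u^i}+O(1/L)$ in $C^1$ norm.
\end{lemma}

\paragraph{Proof}
On the domain of the model, $F(T_iw,i+t)=F_{u^i}(w,t)+O(1/L)$ in $C^3$ norm. So the equation $\nabla_tF(T_iw,i+t)=0$ has a unique solution with $|w|\leq\sigma$, and it is $w_{u^i}+O(1/L)$ in $C^1$ norm. The point $\omega=T_iw$ lies in $B(\omega_i,4)$, so $\Psi(\omega)\leq\varepsilon^2$. By (\ref{track}) and (\ref{wu}), $|\tau(\omega)-i|<\sigma/2$, and strict convexity gives $\tau(\omega)=i+t$.

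Conversely, let $\omega$ be as in the statement. From (\ref{moment}), $\|u^i\|\leq1$ and $|v|\leq3$, it lies in $B(\omega_i,C')$ with $C'$ independent of $R$. We take $R\geq C'$. Then (\ref{track}) gives $|T_i^{-1}\omega|\leq\sigma$, so $\omega$ is the point found above. $\blacksquare$

\medskip
Thus $h$ is a single injective map, defined near all the good units, with inverse $\tau$. By (\ref{wu}),
\begin{equation}\label{iso}
|\lambda(h)Dh-A_i|\leq C\beta_i\quad\mbox{within distance $\sigma/4$ of }i\in\G.
\end{equation}
We put
\[
U=\bigcup_{i\in\G}(i+Q),\quad D_i=h(i+Q),\quad D=h(U),\quad Y=\{\omega\in D:|\kappa(\omega)-\tau(\omega)|\geq\sigma/4\}.
\]
The sets $D_i$ have disjoint interiors, and $\mu(D_i)=J(u^i)+O(1/L)\geq1/2$.

\begin{lemma}\label{count}
$\displaystyle|I\setminus\G|+\mu(\Omega\setminus D)+\sum_{i\in\G}\beta_i^2\leq C\int\Psi\,d\mu+O(L^{d-1}\log L)$.
\end{lemma}

\paragraph{Proof}
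Let $Z$ be the set of $\omega\in\Omega$ such that $B(\omega,2R)\not\subset\Omega$ or the mean of $\Psi$ on this ball exceeds $\theta/2$. Let $Z^+$ be the set of $\omega\in\Omega$ such that $B(\omega,3)$ meets $Z$. Markov's inequality for the means on the balls $B(\omega,3R)$ gives $\mu(Z^+)\leq C\int\Psi\,d\mu+O(L^{d-1})$.

Let $\omega\notin Z$, so that $\Psi(\omega)\leq\varepsilon^2$. By (\ref{moment}), those $\omega$ for which $\tau(\omega)$ is within $3\log L$ of $\partial K$ have measure $O(L^{d-1}\log L)$. Any other one is an anchor for $[\tau(\omega)]$, and belongs to $D$ by lemma \ref{chart}. This bounds $\mu(\Omega\setminus D)$.

For $\omega\in D_i$, we have $\beta_i^2\leq1/L+C\sigma^{-d}\int_{B(\omega,3R)\cap\Omega}\Psi\,d\mu$. Integrating over $D$ bounds $\sum\beta_i^2$.

Finally, let $i\notin\G$ be at distance at least $2\log L$ from $\partial K$. If $B(X_i,1)$ meets $Z$, then $\int_{Z^+}q_i\,d\mu\geq c$. There are at most $C\int_{Z^+}r\,d\mu$ such units, and $r\leq C+\Psi$. Otherwise $|\tau-i|>2\sigma$ on $B(X_i,1)$, since $i$ has no anchor. Then $\int(\sqrt{p_i(\tau)}-\sqrt{q_i})^2d\mu\geq c$, and by (\ref{gamma}) there are at most $C\int\Psi\,d\mu$ such units. $\blacksquare$

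\subsection{The lower bound}

\begin{proposition}\label{main}
Every map satisfies $\eta\geq-O((\log L)/L)$ and
\begin{equation}\label{defects}
|I\setminus\G|+\mu(\Omega\setminus D)+\mu(Y)+\sum_{i\in\G}\beta_i^2=O(\bar\eta N).
\end{equation}
\end{proposition}

\paragraph{Proof}
Put $E_1=\sum_k\varphi(k)(|k|^2+2\sigma^2)$ and $\Delta(\omega)=F(\omega,\kappa(\omega))-F(\omega,\tau(\omega))\geq0$. If $\kappa(\omega)$ is deep, then $\mathcal E+2\sigma^2r=E_1+2\sigma^2\Psi+\Delta+O(1/L)$, so
\begin{equation}\label{pointwise}
\mathcal E+2\sigma^2r\geq E_1+\sigma^2\Psi+\min(\sigma^2,\Delta)-O(1/L).
\end{equation}
If $\kappa(\omega)$ is not deep, we still have $\mathcal E+2\sigma^2r\geq2\sigma^2\Phi(\omega,\kappa)$. This gives (\ref{pointwise}) when $\Phi(\omega,\kappa)\geq1+E_1/\sigma^2$. By (\ref{moment}), the remaining points have measure $O(L^{d-1}\log L)$, and there (\ref{pointwise}) fails by at most $E_1$. Since $\int q_j\,d\mu\leq1+O(1/L)$ for every $j$, we obtain
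\begin{equation}\label{first}
\int\mathcal E\,d\mu\geq(E_1-2\sigma^2)N+\sigma^2\int\Psi\,d\mu+\int_D\min(\sigma^2,\Delta)\,d\mu-O(L^{d-1}\log L).
\end{equation}

Let $\omega=h(i+t)$ with $i\in\G$ and $t\in Q$, and put $\Delta_0=F(\omega,i)-F(\omega,i+t)\leq C$. If $\omega\in Y$, lemma \ref{basic}(i) gives $\min(\sigma^2,\Delta)\geq c\sigma^2\geq\Delta_0+1$. If $\omega\notin Y$, then $\kappa(\omega)=i+k$ with $|k|\leq\sigma/2$. The functions $F(\omega,i+\cdot)$ and $F_0(t,\cdot)$ are both critical at $t$, and their Hessians differ by at most $C\beta_i$. As $\nabla\Theta=0$ on $\Z^d$, (\ref{F0}) gives
\[
\Delta-\Delta_0\geq\Theta(0)\big(|k-t|^2-|t|^2\big)-C\beta_i\big(|k-t|^2+|t|^2\big).
\]
For $k\neq0$ we have $|k-t|^2-|t|^2\geq2\,\dist(t,\partial Q)$, and for $k=0$ we have $\Delta=\Delta_0$. So $\Delta-\Delta_0\geq-(C\beta_i-\dist(t,\partial Q))_+$. Integrating over $Q$,
\begin{equation}\label{second}
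\int_{D_i}\min(\sigma^2,\Delta)\,d\mu\geq H(u^i)+\mu(Y\cap D_i)-C\beta_i^2-O(1/L).
\end{equation}

We now sum lemma \ref{null} over $\G$. The volume terms add up to $\gamma(\mu(D)-|\G|)+O(L^{d-1})$, which lemma \ref{count} controls. For the divergence terms, suppose that $i$ and $i'=i+e_\alpha$ are good. Let $T=T_i^{-1}T_{i'}$, with linear part $T'$. The two anchors are at distance $O(1)$, so $|T'|\leq2$. For $i'+k\in I$,
\[
u^i_{k+e_\alpha}=T'u^{i'}_k+(Tk-k-e_\alpha).
\]
The mean square over $|k|\leq\sigma$ shows that $|T'-\Id|\leq C(\beta_i+\beta_{i'})$. Since $\ell_\alpha$ vanishes on affine sequences,
\[
|\ell_\alpha(u^i_{\cdot+e_\alpha})-\ell_\alpha(u^{i'})|\leq|\ell_\alpha((T'-\Id)u^{i'})|+O(1/L)\leq C\sigma(\beta_i^2+\beta_{i'}^2)+O(1/L).
\]
At most $2d|I\setminus\G|$ terms are not paired in this way, and each is at most $C\sigma$. By lemma \ref{count},
\begin{equation}\label{third}
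\sum_{i\in\G}H(u^i)\geq H(0)N-C\sigma\int\Psi\,d\mu-O(L^{d-1}\log L).
\end{equation}
By (\ref{H0}), $E_1-2\sigma^2+H(0)=E_0$. So (\ref{energy}) and (\ref{first})--(\ref{third}) give
\[
\eta E_0N\geq(\sigma^2-C\sigma)\int\Psi\,d\mu+\mu(Y)-O(L^{d-1}\log L).
\]
We take $\sigma_0\geq C+1$ and apply lemma \ref{count} once more. $\blacksquare$

\begin{theorem}\label{thlocal}
For every map there are orthogonal matrices $A_i$ such that, for each fixed $m$,
\[
\frac1N\sum_{i\in I}\min\Big(1,\max_{|k|\leq m,\ i+k\in I}\big|L\rho(x_i)^{1/d}(x_{i+k}-x_i)-A_ik\big|^2\Big)=O_m(\bar\eta).
\]
Along any sequence of maps with $L\to\infty$ and $\eta\to0$, the measure $\frac1N\sum_i\delta_{x_i}$ converges weakly to $\rho(\omega)d\omega$.
\end{theorem}

\paragraph{Proof}
For $i\in\G$ and $|k|\leq m$, lemma \ref{rigid} gives $|u^i_k|=O_m(\beta_i)$, and $\lambda(X_i)=\lambda(\omega_i)+O(1/L)$. Moreover, $D_i$ lies within $O(1)$ of $X_i$ and $\mu(D_i)=1+O(\beta_i)$. Both statements follow from (\ref{defects}). $\blacksquare$

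\section{The minimum of distortion}

\begin{theorem}\label{thmin}
We have $\inf_xV(x)\sim V_L^*$ as $L\to\infty$. More precisely, if $g$ is flat on $[0,1]^d$, then $\inf_x\eta=O(L^{-1}\log^4L)$. If $g$ is not flat, then
\[
c_0L^{-4/5}\leq\inf_x\eta\leq O(L^{-4/5}\log^4L).
\]
The upper bounds are achieved by maps with distinct centroids.
\end{theorem}

The lower bound in the flat case is in proposition \ref{main}. The two following subsections prove the others.

\subsection{Construction of a torn map}

Let $b=\lceil\log L\rceil$. Cut $\Omega$ into $n^d$ equal cubes, where $n$ is large and $n\leq2L^{1/5}$. On each cube take normal coordinates for $\lambda^2|d\omega|^2$, multiplied by a constant $1+O(n^{-2})$ so as to preserve the total volume. We get a diffeomorphism $\chi$ from a domain $W\subset\R^d$ onto the cube, with $|W|=\mu(\chi(W))$ and $D^2\chi=O(1/L)$. The matrix $M=\lambda(\chi)D\chi$ is within $O(n^{-2})$ of the orthogonal group. If $g$ is flat, we use isometric coordinates instead, and $M$ is orthogonal.

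\paragraph{Cutting the grid}
In each $W$, call \emph{blocks} the maximal dyadic cubes of side at least $10b$ whose concentric triple lies in $W$. They cover $W$, except for points within $O(b)$ of $\partial W$. A block of side $2^k$ lies within $O(2^k)$ of $\partial W$, so $W$ contains $O((L/(n2^k))^{d-1})$ of them. Hence the boundaries of all the blocks have total area $O(nL^{d-1}\log L)$.

If $W$ has blocks of side at least $2^k$, their union, thickened by $[-2^k,2^k]^d$, stays in $W$. By the Brunn--Minkowski inequality, its volume is at most $|W|(1-2^{k+1}/L)^d$. The sum over all the domains is at most $(L-2^{k+1})^d$. So the blocks, taken by decreasing size, can be translated to disjoint dyadic cubes of $[0,L]^d$. This assigns to each unit cube of each block a different unit $j\in I$. We call $y_j\in W$ the center of that unit cube.

\paragraph{Placing the centroids}
The \emph{core} of a block consists of its units at distance at least $2b$ from its boundary. For these we put $X_j=\chi(y_j)$. Every other unit of the block is put at the centroid of the nearest unit of the core, which creates clusters. The units outside all blocks are added to any one of these clusters.

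Each cluster contains $d+1$ units of its block at distance at least $b$ from the boundary. Move them to the vertices of a regular simplex of size $s$ centered at the cluster. Move the other units of the cluster to distinct points within $s^2$ of its center. As $s\to0$, the cells of these other units shrink to points. We take $s$ so small that they contribute at most $1$ to (\ref{energy}).

\paragraph{The distortion}
Every remaining winner is at distance at least $b$ from the boundary of its block, so the units outside this block contribute $O(1/L)$ to $\mathcal E$. Within a block, $j\mapsto X_j$ is $O(1)$-Lipschitz, and every observation is within $O(b)$ of a centroid. Thus $\mathcal E=O(b^2)$ on the cells of these winners.

Call a unit \emph{central} if it is at distance at least $3b$ from the boundary of its block. The number of non central units and the measure of their cells are both $O(nL^{d-1}\log^2L)$. The cell of a central unit is, up to $O(1/L)$, a Voronoi cell of the lattice $D\chi(y_j)\Z^d$. This cell is symmetric, and its second moment is at most that of the fundamental parallelepiped. So its contribution to (\ref{energy}) is at most
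\[
E_0|\det M|\frac{\mathrm{tr}(M^TM)}d+O(L^{-1})=E_0\Big[1+\Big(1+\frac2d\Big)(|\det M|-1)\Big]+O(n^{-4}+L^{-1}).
\]
The measure of the cell is $|\det M|+O(1/L)$, so these determinants add up to at most $N+O(L^{d-1})$. Summing,
\[
\eta\leq O\big(n^{-4}+nL^{-1}\log^4L\big).
\]
We take $n=\lceil L^{1/5}\rceil$. In the flat case the term $n^{-4}$ is absent, and we take $n$ constant. $\blacksquare$

\subsection{The cost of curvature}

We first show that $h$ is almost an isometry up to the scale $1/\bar\eta$. Here $\dist$ is the distance of $\lambda^2|d\omega|^2$, extended to a neighborhood of $\Omega$ of width proportional to $L$.

\begin{lemma}\label{chain}
Let $1\leq m\leq L/\log L$. From the pairs $(s,t)\in K^2$ with $|s-t|\leq m$, one can remove a set of measure $O(\bar\eta Nm^{d+1})$ so that the remaining pairs lie in $U^2$ and, integrating over them,
\[
\iint\big|\dist(h(s),h(t))-|s-t|\big|\,ds\,dt=O(\sqrt{\bar\eta}\,Nm^{d+1}).
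\]
\end{lemma}

\paragraph{Proof}
We use the averaging argument of the segment inequality of Cheeger and Colding \cite{CC}. The pairs of points at distance at most $2m$ whose geodesic meets a given set of diameter $O(1)$ have measure $O(m^{d+1})$. Indeed, apart from pairs of measure $O(1)$, such a geodesic, parametrized by $[0,1]$, spends a time at least of order $1/m$ in a fixed ball of radius $O(1)$. If we fix a time in $[\frac12,1]$ and the first endpoint, the position of the geodesic is an injective function of the second endpoint, with Jacobian bounded below. Times in $[0,\frac12]$ are symmetric. The same count holds for straight segments.

Remove the pairs whose segment leaves $U$. By (\ref{iso}), the others satisfy $\dist(h(s),h(t))\leq2m$ and
\[
\dist(h(s),h(t))\leq|s-t|+O\Big(\sum\beta_i\Big),
\]
where the sum is over the cubes $i+Q$ met by the segment. Remove also the pairs for which the geodesic from $h(s)$ to $h(t)$ leaves $D$. Such a geodesic meets $\partial D\subset h(\partial U)$, which is covered by $O(|I\setminus\G|)$ sets $D_i$. For the remaining pairs, the image of the geodesic by $\tau$ gives
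\[
|s-t|\leq\dist(h(s),h(t))+O\Big(\sum\beta_i\Big),
\]
where the sum is over the sets $D_i$ met by the geodesic. Since $h$ is injective with Jacobian bounded below, each unit is involved in a set of pairs of measure $O(m^{d+1})$. We conclude by (\ref{defects}), which gives $\sum_\G\beta_i=O(\sqrt{\bar\eta}\,N)$. $\blacksquare$

\begin{lemma}\label{curv}
Let $B$ be a closed ball in $(0,1)^d$ on which the curvature tensor $\mathrm{Rm}$ of $g$ never vanishes. There is $\gamma_0>0$ such that, for $r$ small, no points $y_v\in\R^d$ and $z_v\in[0,1]^d$, indexed by $v\in\{-1,0,1\}^d$, satisfy for all $u,v$
\[
z_0\in B,\qquad|y_v-y_0-rv|\leq2\gamma_0r,\qquad\big|\dist_g(z_u,z_v)-|y_u-y_v|\big|\leq\gamma_0r^3.
\]
\end{lemma}

\paragraph{Proof}
Suppose that such points exist. Take $y_0=0$ and normal coordinates at $z_0$, in which
\begin{equation}\label{normal}
\dist_g(z,z')^2=|z-z'|^2-\tfrac13\mathrm{Rm}(z,z',z',z)+O(r^5).
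\end{equation}
The Gram matrices of $(z_v)$ and $(y_v)$ differ by $O(r^4)$. So $z_v=Ay_v+O(r^3)$ for an orthogonal $A$. A biquadratic form is determined by its values on $\{0,1\}^d\times\{0,1\}^d$. Hence there are independent $u,v\in\{0,1\}^d$ for which $k=\mathrm{Rm}(Au,Av,Av,Au)$ is bounded away from $0$, uniformly on $B$.

Give the weight $1$ to $\pm u,\pm v$, the weight $-4$ to $0$, and the weight $0$ to the other indices. Correct the weights of $0,e_1,\dots,e_d$ by $O(\gamma_0)$, so that the new weights satisfy $\sum a_p=0$ and $\sum a_py_p=0$. Then $\sum a_pa_q|y_p-y_q|^2=0$, and the hypothesis gives
\[
\sum a_pa_q\dist_g(z_p,z_q)^2=O(\gamma_0r^4).
\]
On the other hand, $\sum a_pa_q|z_p-z_q|^2=-2|\sum a_pz_p|^2=O(r^6)$. So by (\ref{normal}) the same sum equals $r^4(-\frac83k+O(\gamma_0+r))$. This is absurd for small $\gamma_0$ and $r$. $\blacksquare$

\paragraph{End of the proof of theorem \ref{thmin}}
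Suppose that $g$ is not flat, and fix $B$ and $\gamma_0$. Let $m=c_1/\bar\eta$ with $c_1$ small. We may assume $\bar\eta\leq c_1$. Draw $s$ uniformly in $K$ and the $\zeta_v$ uniformly in the unit ball, all independently, and put
\[
s_v=s+\frac m{3d}(v+\gamma_0\zeta_v),\qquad v\in\{-1,0,1\}^d.
\]
Each pair $(s_u,s_v)$ with $u\neq v$ has a density $O(1/(Nm^d))$. By (\ref{iso}) and (\ref{defects}), the event that $s_0\in U$ and $h(s_0)/L\in B$ has probability bounded below, uniformly for small $c_1$. The probability that a point leaves $K$, or that a pair is removed in lemma \ref{chain}, is $O(c_1)$.

So, by Markov's inequality, there is an outcome with $h(s_0)/L\in B$ in which $h$ changes all the mutual distances by $O(m\sqrt{\bar\eta})$. Apply lemma \ref{curv} to $y_v=s_v/L$ and $z_v=h(s_v)/L$. It gives $(m/L)^3=O(m\sqrt{\bar\eta}/L)$, that is, $L^{-2}=O(\bar\eta^{5/2})$. Since $\eta\geq-O((\log L)/L)$, we get $\eta\geq c_0L^{-4/5}$. $\blacksquare$

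\section{Differences between organized maps and the minima of distortion}

We now show that the tears of our construction cannot be avoided.

\subsection{Necessity of the tears}

The first half of the next proof is the classical Lipschitz--volume rigidity argument (see Burago and Ivanov \cite{BI}).

\begin{lemma}\label{short}
Let $d\geq2$. Let $M_1,M_2$ be the cube $[0,1]^d$ with the Euclidean metric and with $g$, in either order, and let $d_1,d_2$ be their length distances. If a $1$-Lipschitz map $\xi:M_1\to M_2$ sends the volume measure of $M_1$ to that of $M_2$, then $f$ is constant.
\end{lemma}

\paragraph{Proof}
The image of $\xi$ is compact and of full measure, so $\xi$ is onto. Let $\nu(p)=2^{-k}$ if $p$ has exactly $k$ coordinates in $\{0,1\}$. Comparing the volumes of small balls gives
\begin{equation}\label{density}
\sum_{p\in\xi^{-1}(q)}\nu(p)\leq\nu(q).
\end{equation}
So $\xi$ sends the interior injectively into the interior, and it is open there by invariance of domain. If two close interior points $p,p'$ are at distance $2r$, the disjoint balls of radius $r$ around them are sent into one ball of radius $r+d_2(\xi(p),\xi(p'))$. Comparing volumes, $\xi$ is locally bi-Lipschitz. Its Jacobian is $1$, so its differential is isometric almost everywhere, and its inverse is locally $1$-Lipschitz. By the Myers--Steenrod theorem, $\xi$ is a smooth Riemannian isometry on the interior, hence a conformal map. Its second derivatives are expressed by the Christoffel symbols and are bounded. So $\xi$ is a $C^1$ immersion of the closed cube.

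Call $p$ \emph{single} if it is the only preimage of $\xi(p)$. By local injectivity and compactness, single points form an open set. A single boundary point is sent to the boundary, because the immersed image of a small neighborhood of it must cover a neighborhood of its image. By (\ref{density}), each vertex has only one preimage, which is a vertex, so all the vertices are single. In the relative interior of a facet, a limit $p$ of single points has $\nu(p)=\frac12\geq\nu(\xi(p))$, so it is single. By connectedness, $\xi$ sends the whole boundary into the boundary.

If $d=2$, we may suppose that $\xi$ is holomorphic. Then $(\xi')^2$ is real on the boundary of the square, hence constant. If $d\geq3$, $\xi$ is a M\"obius transformation by Liouville's theorem. It sends the hyperplanes of two opposite facets to hyperplanes, so it fixes $\infty$. In both cases $\xi$ is a similarity, and $\rho$ is constant. $\blacksquare$

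\begin{theorem}\label{thtear}
Let $d\geq2$ and let $f$ be non constant. There is $c_0>0$ such that every map with $\bar\eta\leq c_0$ satisfies
\[
S_1(x)\geq\frac{c_0}{\bar\eta}\qquad\mbox{and}\qquad S_2(x)\geq\frac{c_0}{\bar\eta}.
\]
Moreover, its links of length at least $c_0/(L\bar\eta)$ have total length at least $c_0L^{d-1}$.
\end{theorem}

The last bound is a fixed fraction of the total length of a regular grid.

\paragraph{Proof}
Otherwise there is a sequence of maps, indexed by $n\to\infty$, with $\bar\eta\leq1/n$, for which one of the following holds:
\begin{enumerate}
\item[(a)] the links with $|X_i-X_j|\geq1/(n\bar\eta)$ satisfy $\sum|X_i-X_j|\leq N/n$;
\item[(b)] $S_2(x)\leq1/(n\bar\eta)$.
\end{enumerate}

In case (a), define $\xi_n$ on $I+Q$ by $\xi_n=h$ on $U$ and $\xi_n(t)=X_{[t]}$ elsewhere. Then $|\xi_n(t)-X_{[t]}|=O(1)$ everywhere. Let $|v|\leq1$. If $t\in i+Q$ with $i\in\G$, and $t+v\in U$, then by (\ref{iso}) the images of $t$ and $t+v$ are joined in $\Omega$ by a path of Riemannian length at most $|v|+O(\beta_i)$. The other $t$ have measure $O(\bar\eta N)$. For them, the distance between the images is at most of the order of one plus the total length of the links within distance $O(1)$ of $t$. Separating the short links from the long ones, its integral is $O(\bar\eta N/(n\bar\eta))+O(N/n)=o(N)$.

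In case (b), define $\xi_n$ on $\Omega$ by $\xi_n=\tau$ on $D\setminus Y$ and $\xi_n=\kappa$ elsewhere. Then $|\xi_n-\kappa|\leq\sigma$. Let $|v|\leq\min(1,1/\max\lambda)$. If $\omega\in D_i\setminus Y$ and $\omega+v\in D\setminus Y$, then $|\xi_n(\omega+v)-\xi_n(\omega)|$ exceeds the Riemannian length of $[\omega,\omega+v]$ by at most $O(\beta_i)$. The other $\omega$ have measure $O(\bar\eta N)$, and for them this increment is at most $S_2(x)+2\sigma$. Its integral is again $o(N)$.

In both cases, cut an arbitrary segment into $O(L)$ equal steps and rescale the two cubes to $[0,1]^d$. We obtain maps $\xi_n:M_1\to M_2$ such that, uniformly in $v$,
\[
\int\Big(d_2\big(\xi_n(y),\xi_n(y+v)\big)-\mathrm{length}_1[y,y+v]\Big)_+dy\longrightarrow0,
\]
the integral being over the segments contained in the cube. By the Kolmogorov--Riesz theorem, a subsequence converges in $L^1$. The limit satisfies $d_2(\xi(y),\xi(y'))\leq\mathrm{length}_1[y,y']$ for almost all pairs, so it has a $1$-Lipschitz representative. By (\ref{iso}) and (\ref{defects}), it sends volume to volume. This contradicts lemma \ref{short}. $\blacksquare$

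\begin{corollary}
Let $d\geq2$ and let $f$ be non constant. There is $c_1>0$ with the following properties.
\begin{enumerate}
\item For every $S\geq1$ and $L$ large enough in terms of $S$, any map with $S_1(x)\leq S$ or $S_2(x)\leq S$ satisfies $V(x)\geq(1+c_1/S)\inf V$.
\item Any map with $V(x)\leq(1+1/L)\inf V$ has both stretches at least $c_1L^{4/5}/\log^4L$.
\item Fix $L$ large, then $\delta>0$ small. Consider maps which minimize, up to an error tending to $0$, the empirical distortion of an i.i.d.\ sample among the maps whose centroids are $\delta$-separated. Almost surely, for all large samples, both their stretches are at least $c_1L^{4/5}/\log^4L$.
\end{enumerate}
\end{corollary}

\paragraph{Proof}
The first two points combine theorems \ref{thmin} and \ref{thtear}. For the third, Rynkiewicz \cite[section 3]{Ryn} proves that, for a bounded density, the theoretical distortion of such maps converges almost surely to the minimum of $V$ over the $\delta$-separated maps. For $\delta$ small, these include the map of theorem \ref{thmin}. So eventually $\bar\eta=O(L^{-4/5}\log^4L)$, and theorem \ref{thtear} applies. $\blacksquare$

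\medskip
The nearest centroid rule was used only in the construction. So the three theorems also hold for the energy of Luttrell \cite{Luttrell} and Heskes \cite{Heskes}, in which the winner minimizes $\sum_j\Lambda(i-j)|x_j-\omega|^2$, since this energy is at most $V$.

\subsection{Examples}

The two hypotheses of theorem \ref{thtear} are necessary. If $f$ is constant, the regular grid has bounded stretches and $\eta\to0$. If $d=1$, the same holds for the ordered string of the quantiles of $\rho$.

In the plane, $g$ is flat if and only if $\log f$ is harmonic. For a truncated Gaussian density the Laplacian of $\log f$ is negative, so the minimum is $V_L^*(1+L^{-4/5+o(1)})$. A minimal map then has neighboring centroids at distance at least $L^{-1/5-o(1)}$, while its mesh is of order $1/L$. For $f$ proportional to $e^{\omega_1}$ the metric is flat, and the excess of a minimal map is only $O(L^{-1}\log^4L)$. Theorem \ref{thtear} then gives neighboring centroids at distance at least of order $1/\log^4L$.

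\section{Conclusion}

The distortion measure does enforce local order. In every dimension, its almost minima are locally cubic lattices with the point density predicted by Kohonen. But it does not measure the preservation of topology, since a few dead units are enough to hide a tear. For $d\geq2$ and non uniform observations the minima have to use such tears, and an algorithm which returns maps of bounded stretch stays a fixed percentage above the minimum, however large the grid. Our proofs need a Gaussian neighborhood of width at least $\sigma_0(d)$, which we have not made explicit, and a grid of the same dimension as the observations. They do not decide whether the Kohonen algorithm also has torn equilibria of almost minimal distortion.

\begin{thebibliography}{99}
\bibitem{AI} A. D. Aydin and M. Iacobelli, Local crystallization in three-dimensional quantization, arXiv:2610.28547 (2026).
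\bibitem{Bucklew} J. A. Bucklew, Companding and random quantization in several dimensions, \emph{IEEE Trans. Inform. Theory} 27 (1981).
\bibitem{BI} D. Burago and S. Ivanov, Boundary rigidity and filling volume minimality of metrics close to a flat one, \emph{Ann. of Math.} 171 (2010).
\bibitem{CC} J. Cheeger and T. H. Colding, Lower bounds on Ricci curvature and the almost rigidity of warped products, \emph{Ann. of Math.} 144 (1996).
\bibitem{CFP} M. Cottrell, J.-C. Fort and G. Pag\`es, Theoretical aspects of the SOM algorithm, \emph{Neurocomputing} 21 (1998).
\bibitem{Erwin} E. Erwin, K. Obermayer and K. Schulten, Self-organizing maps: ordering, convergence properties and energy functions, \emph{Biol. Cybern.} 67 (1992).
\bibitem{Gersho} A. Gersho, Asymptotically optimal block quantization, \emph{IEEE Trans. Inform. Theory} 25 (1979).
\bibitem{Goblick} T. J. Goblick, Theoretical limitations on the transmission of data from analog sources, \emph{IEEE Trans. Inform. Theory} 11 (1965).
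\bibitem{GL} S. Graf and H. Luschgy, \emph{Foundations of Quantization for Probability Distributions}, Springer (2000).
\bibitem{Heskes} T. Heskes, Energy functions for self-organizing maps, in \emph{Kohonen Maps}, Elsevier (1999).
\bibitem{Kohonen} T. Kohonen, Comparison of SOM point densities based on different criteria, \emph{Neural Computation} 11 (1999).
\bibitem{Luttrell} S. P. Luttrell, Code vector density in topographic mappings: scalar case, \emph{IEEE Trans. Neural Networks} 2 (1991).
\bibitem{RS} H. Ritter and K. Schulten, On the stationary state of Kohonen's self-organizing sensory mapping, \emph{Biol. Cybern.} 54 (1986).
\bibitem{Ryn} J. Rynkiewicz, Self Organizing Map algorithm and distortion measure, arXiv:0802.3150 (2008).
\bibitem{Theil} F. Theil, A proof of crystallization in two dimensions, \emph{Comm. Math. Phys.} 262 (2006).
\bibitem{Villmann} T. Villmann, R. Der, M. Herrmann and T. Martinetz, Topology preservation in self-organizing feature maps: exact definition and measurement, \emph{IEEE Trans. Neural Networks} 8 (1997).
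\end{thebibliography}

\end{document}
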